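\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{Rank thresholds for global guarantees in low-rank plus isotropic Gaussian variational inference with strongly log-concave targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gaussian variational inference in dimension $d$ with covariance matrices $sI+Z$, where $Z$ has low rank. The target is strongly log-concave and log-smooth, with condition number $\kappa$. The problem is not convex. We prove nevertheless that every local minimizer with $Z\succeq0$ of rank $p$ is at least as close to the target, in Kullback--Leibler divergence, as the global minimizer of rank $k$, as soon as $C(k+k^{1/3}\log^{2/3}\kappa)\le p\le d/2$. Both terms are necessary up to constants. When $k\gg\log\kappa$ and $d-p\gg k$, a rank $(4+o(1))k$ suffices, and no smaller factor works for all $\kappa$. For negative eigenvalues of $Z$ the required factor is instead of order $\sqrt\kappa$ in large dimension. The guarantee is reached from almost every starting point by the gradient flow on a factor of $Z\succeq0$. After a generic quadratic perturbation of the potential, it is also reached by the projected Wasserstein flow of Bonnabel, Lambert and Bach. If $sI$ is replaced by a free diagonal matrix, the guarantee fails at every rank, even for Gaussian targets.
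\end{abstract}

\section{Introduction}

Gaussian variational inference replaces a density $\pi\propto e^{-V}$ on $\RR^d$ by the Gaussian that minimizes
\[
f(\mu,P)=\mathrm{KL}\bigl(\mathcal N(\mu,P)\,\|\,\pi\bigr).
\]
We assume throughout that $V$ is of class $C^2$ and that
\begin{equation}\label{hyp}
0\prec\alpha I\preceq\nabla^2V\preceq\beta I,\qquad \kappa:=\beta/\alpha .
\end{equation}
The problem is then convex in a square root of $P$ \cite{Challis}, and a Wasserstein gradient flow, whose covariance part is a Riccati-like equation, converges to its solution \cite{Lambert}. In large dimension a full matrix $P$ cannot be stored. Bonnabel, Lambert and Bach \cite{BLB} therefore project that flow onto the matrices $P=sI+Z$ with $Z$ of low rank, which they call the PPCA form. Memory becomes linear in $d$, but convexity is lost, and \cite{BLB} leaves open how good the resulting Gaussian is.

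An eigenvector of $Z$ will be called \emph{wide} if its eigenvalue is positive, and \emph{narrow} if it is negative. We write $\M_{p,q}$ for the set of positive definite matrices $sI+Z$ with exactly $p$ wide and $q$ narrow directions, where $p+q<d$. The usual model $sI+\Gamma\Gamma^T$ of \cite{Tipping} has $q=0$, while \cite{BLB} allows both signs. Our benchmark is the global optimum
\begin{equation}\label{bench}
f^\star_{k,\ell}=\inf\bigl\{f(\mu,P):\ \mu\in\RR^d,\ P\in\M_{k',\ell'},\ k'\le k,\ \ell'\le\ell\bigr\}.
\end{equation}
The question is how large $p$ and $q$ must be for \emph{every} local minimizer on $\RR^d\times\M_{p,q}$ to satisfy $f\le f^\star_{k,\ell}$. We do not assume that $\pi$ is nearly Gaussian, or that it has any low-rank structure.

Two kinds of earlier results bear on this question. For Gaussian targets the problem is spectral, and its stationary points can be analyzed as in \cite{Tipping,Welling}. For general convex costs on positive semi-definite matrices, over-parameterization removes spurious local minimizers at a price polynomial in the condition number: the sharp condition of Zhang \cite{Zhang} is $p>(\kappa-1)^2k/4$, for a cost with condition number $\kappa$ whose minimizer has rank $k$. We show that the Gaussian expectation in $f$ leads to much smaller thresholds.
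\begin{itemize}
\item For wide directions, $C(k+k^{1/3}\log^{2/3}\kappa)\le p\le d/2$ is sufficient, and neither term can be improved beyond constants. The precise condition is explicit. For $\kappa=10^6$, $k=10$ and $d\ge10^4$, it holds with $p=140$.
\item When $k\gg\log\kappa$ and $d-p\gg k$, the condition becomes $p\ge(4+o(1))k$. The factor $4$ is the best one valid for all $\kappa$.
\item For narrow directions, $q\ge C\sqrt\kappa\,\ell$ is sufficient in large dimension, and this order is necessary.
\item With a free diagonal term, the factor analysis (FA) form, no amount of over-parameterization gives such a guarantee.
\end{itemize}
The reason for the logarithm is as follows. A useful direction $v$ can only be missed if rotating each retained direction towards $v$ is costly. This cost is a second moment under the Gaussian reweighted by $v^T\nabla^2Vv$. The reweighted law has density at most $\kappa$, so it can double the second moment of only $O(\log\kappa)$ coordinates.

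Section \ref{sec:rem} recalls the objective and the projected flow. Section \ref{sec:main} contains the main result, Proposition \ref{prop:main}. Section \ref{sec:sharp} gives the lower bounds and the counterexample for the FA form. Section \ref{sec:flow} derives convergence from almost every initial value for two flows. For the gradient flow on a factor $\Gamma$ this holds for every $V$ satisfying \eqref{hyp}. For the flow of \cite{BLB} we prove it for generic $V$ only. We work in continuous time with exact expectations, and we do not prove convergence rates.

Low-rank plus diagonal covariances are widely used in variational inference, see \cite{Challis,Miller,Ong}. Low-rank plus diagonal precision matrices are analyzed in \cite{Bhatia}, chiefly for Gaussian posteriors. A polylogarithmic dependence on the conditioning has also been found recently in the local convergence rate of full-rank Gaussian variational inference \cite{FisherRao}. We know of no earlier comparison between local and global minimizers of the low-rank problem for general targets satisfying \eqref{hyp}.

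\section{Reminders on Gaussian variational inference}\label{sec:rem}

Matrices carry the Frobenius inner product and norm. The letter $\xi$ denotes a standard Gaussian variable, scalar or vector.

\subsection{The objective}

With $x=\mu+P^{1/2}\xi$ we have $f(\mu,P)=\EE V(x)-\frac12\log\det P$ up to a constant. Gaussian integration by parts gives
\begin{equation}\label{grad}
\nabla_\mu f=\EE\nabla V(x),\qquad \nabla_Pf=\tfrac12G,\qquad G:=H-P^{-1},\qquad H:=\EE\nabla^2V(x).
\end{equation}
The function $f$ is real analytic, since $V$ has quadratic growth and is integrated against a Gaussian density. Its sublevel sets are compact subsets of $\RR^d\times\{P\succ0\}$, because $\EE V(x)\ge V(x_0)+\frac\alpha2(|\mu-x_0|^2+\tr P)$, where $x_0$ minimizes $V$.

\subsection{Geometry of $\M_{p,q}$ and the projected flow}

Let $r=p+q$. For $P=sI+Z\in\M_{p,q}$, the number $s$ is the $(p+1)$-th largest eigenvalue of $P$, so the decomposition is unique. We denote by $\Pi$ the orthogonal projector onto $\ker Z$. The set $\M_{p,q}$ is an analytic submanifold of the symmetric matrices.

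\begin{prop}[from \cite{BLB}]\label{prop:BLB}
The orthogonal projection onto the tangent space to $\M_{p,q}$ at $P$ is
\[
\mathcal P_P(D)=D-\Pi D\Pi+\frac{\tr(\Pi D)}{d-r}\,\Pi .
\]
\end{prop}

The normal space thus consists of the symmetric matrices $N$ with $N=\Pi N\Pi$ and $\tr N=0$. The projected Wasserstein flow of \cite{BLB}, at unit temperature, is
\begin{equation}\label{flow}
\dot\mu=-\EE\nabla V(x),\qquad \dot P=\mathcal P_P(2I-HP-PH).
\end{equation}

We call $(\mu,P)\in\RR^d\times\M_{p,q}$ a \emph{second-order point} if, along every smooth curve of this manifold through $(\mu,P)$, the first derivative of $f$ is zero and the second is nonnegative. Local minimizers are second-order points.

\section{Global guarantee in the PPCA form}\label{sec:main}

\subsection{The main result}

For $n\ge1$ let
\[
\Lambda_n=1+2\sqrt{\frac{\log\kappa}{n}}+\frac{2\log\kappa}{n}.
\]

\begin{prop}\label{prop:main}
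There is a universal constant $C_0\ge1$ with the following property. Let $V$ satisfy \eqref{hyp}, let $0\le k\le p$, $0\le\ell\le q$ and $d>p+2q$, and put $\Lambda=\Lambda_{p-k+1}$. Assume that
\begin{equation}\label{cond}
\frac{4\Lambda^2}{p}+\frac{(2\Lambda-1)^2}{d-p-2q}\le\frac1k
\qquad\text{and}\qquad
q\ge C_0\sqrt\kappa\,\ell,
\end{equation}
the first condition being omitted if $k=0$. Then every second-order point $(\mu,P)\in\RR^d\times\M_{p,q}$ satisfies
\[
f(\mu,P)\le f^\star_{k,\ell}.
\]
\end{prop}

Let us make \eqref{cond} explicit in the usual case $q=\ell=0$. If $2k\le p\le d/2$, then $\Lambda\le2+6p^{-1}\log\kappa$, and the left-hand side of the first condition is at most $64/p+576\,p^{-3}\log^2\kappa$. Hence \eqref{cond} holds whenever
\begin{equation}\label{simple}
\max\bigl(128\,k,\ 11\,k^{1/3}\log^{2/3}\kappa\bigr)\le p\le d/2 .
\end{equation}
If instead $k^{-1}\log\kappa\to0$, $k/(d-p)\to0$ and $p\ge4k$, then $\Lambda\to1$, and \eqref{cond} reads $p\ge(4+o(1))k$.

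\begin{rem}
For any fixed matrix $\Psi\succ0$, for instance a prior covariance or a mean-field solution, the result extends to covariances $s\Psi+Z$. It suffices to apply it to $V(\Psi^{1/2}\,\cdot\,)$, with the condition number of that function.
\end{rem}

In the rest of this section we fix a second-order point. Rescaling $x$ does not change $\kappa$, so we take $s=1$. Stationarity means that $\EE\nabla V(x)=0$ and that $G$ is normal. There is therefore an orthonormal basis $u_1,\dots,u_r,v_1,\dots,v_{d-r}$, and there are numbers $c_i,h_j>0$ with $c_i\ne1$, such that
\begin{equation}\label{basis}
Pu_i=c_i^2u_i,\quad Hu_i=c_i^{-2}u_i,\qquad Pv_j=v_j,\quad Hv_j=h_jv_j,\qquad \sum_jh_j=d-r .
\end{equation}
The direction $u_i$ is wide if $c_i>1$ and narrow if $c_i<1$. Since $h_j\ge\alpha$, we have $\alpha\le1$ and so $\beta\le\kappa$.

\subsection{Second-order conditions}

We rotate a retained direction $u_i$ towards a discarded one $v_j$, as in the stability analysis of \cite{Tipping}. For a non-Gaussian target, the cost of this move involves
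\[
a_{ij}=h_j^{-1}\,\EE\bigl[v_j^T\nabla^2V(x)v_j\,(u_i^T\xi)^2\bigr],\qquad
b_{ij}=c_i^{2}\,\EE\bigl[u_i^T\nabla^2V(x)u_i\,(v_j^T\xi)^2\bigr].
\]

\begin{lem}\label{lem:rot}
For all $i$ and $j$,
\[
\frac{h_j^{-1}-1}{c_i^2-1}\le a_{ij},\qquad \frac{h_j-1}{c_i^{-2}-1}\le b_{ij}.
\]
\end{lem}

\begin{proof}
We drop the indices and put $z=c^2-1$. Replacing the term $zuu^T$ of $Z$ by $z(u+\theta v)(u+\theta v)^T$ gives, for small $\theta$, a curve of $\M_{p,q}$:
\[
P_\theta=P+\theta z(uv^T+vu^T)+\theta^2z\,vv^T .
\]
The vector $x+\theta\frac zc(u^T\xi)v$ is obtained from $x$ by a shear, so its covariance has the same determinant as $P$. That covariance equals $P_\theta-\theta^2zc^{-2}vv^T$. We expand $V$ along the shear and account for the remaining difference with \eqref{grad}. The term of order $\theta$ vanishes by stationarity, and $v^TGv=h-1$. Thus
\[
f(\mu,P_\theta)=f(\mu,P)+\frac{\theta^2}{2c^2}\bigl(z^2h\,a+z(h-1)\bigr)+o(\theta^2).
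\]
The bracket is nonnegative. Dividing it by $z^2h$ gives the first inequality.

The other shear, $x+\theta z(v^T\xi)u$, has covariance $P_\theta-\theta^2(z\,vv^T-z^2uu^T)$. As $u^TGu=0$, the same argument gives $z^2c^{-2}b+z(h-1)\ge0$, which is the second inequality.
\end{proof}

A single $a_{ij}$ may be of order $\log\kappa$. The key observation is that the average of many of them cannot much exceed $1$.

\begin{lem}\label{lem:ent}
For every $j$ and every set $\mathcal I$ of $n\ge1$ indices, $\frac1n\sum_{i\in\mathcal I}a_{ij}\le\Lambda_n$. Moreover $\kappa c_i^2\ge1$ and $b_{ij}\le2+3\log(\kappa c_i^2)$ for all $i,j$.
\end{lem}

\begin{proof}
Let $\zeta$ be standard Gaussian in $\RR^n$, and let $w$ be a random variable on the same space with $0\le w\le K$ and $\EE w=1$. For $0<\lambda<1/2$, Jensen's inequality under the law reweighted by $w$ gives
\[
\lambda\,\EE\bigl[w(|\zeta|^2-n)\bigr]\le\log\EE\bigl[we^{\lambda(|\zeta|^2-n)}\bigr]\le\log K+\frac{n\lambda^2}{1-2\lambda}.
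\]
Here we used $-\lambda-\frac12\log(1-2\lambda)\le\lambda^2/(1-2\lambda)$, as in \cite{Laurent}. Setting $1/\lambda=2+t$ and minimizing over $t>0$, we find
\[
\EE\bigl[w|\zeta|^2\bigr]\le n+2\sqrt{n\log K}+2\log K .
\]
For the first claim take $w=h_j^{-1}v_j^T\nabla^2V(x)v_j$, $K=\kappa$ and $\zeta=(u_i^T\xi)_{i\in\mathcal I}$. For the second take $w=c_i^2u_i^T\nabla^2V(x)u_i$, $K=\kappa c_i^2$ and $\zeta=v_j^T\xi$. Then $K\ge\EE w=1$, and we use $2\sqrt{\log K}\le1+\log K$.
\end{proof}

\subsection{Comparison with another Gaussian}

Define the nonnegative convex functions
\[
\phi(y)=y-1-\log y,\qquad \Phi(t)=\phi(e^t)=e^t-1-t.
\]
The matrix $M=HP^{1/2}$ is symmetric by \eqref{basis}, with eigenvalues $1/c_i$ and $h_j$. We order these $d$ numbers and \emph{mark} the $k$ smallest and the $\ell$ largest. Let $\mathcal I$ be the set of $i$ such that $1/c_i$ is not marked, and $\mathcal J$ the set of $j$ such that $h_j$ is marked.

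\begin{lem}\label{lem:comp}
Let $P_*=\sigma^2I+Z_*\succ0$, with $\sigma>0$, have at most $k$ wide and at most $\ell$ narrow directions. Then for every $\mu_*$,
\begin{equation}\label{comp}
f(\mu_*,P_*)-f(\mu,P)\ \ge\ \sum_{i\in\mathcal I}\phi(\sigma/c_i)+(d-r)\,\phi(\sigma)-\sum_{j\in\mathcal J}\phi(\sigma h_j).
\end{equation}
\end{lem}

\begin{proof}
We bound $V(\mu_*+P_*^{1/2}\xi)$ from below by the tangent plane of $V$ at $x$ and take expectations. Since $\EE\nabla V(x)=0$, $\EE[\nabla V(x)\xi^T]=M$ and $\tr(HP)=d$, we get
\begin{equation}\label{convex}
f(\mu_*,P_*)-f(\mu,P)\ge\tr(MP_*^{1/2})-d-\log\det P_*^{1/2}+\log\det P^{1/2}.
\end{equation}
Let $m_1\le\dots\le m_d$ and $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $M$ and $P_*^{1/2}$. The trace inequality for symmetric matrices gives $\tr(MP_*^{1/2})\ge\sum_am_a\sigma_a$. By \eqref{basis},
\[
\log\det P^{1/2}=-\log\det M+\sum_j\log h_j=-\log\det M-\sum_j\phi(h_j).
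\]
So the right-hand side of \eqref{convex} is at least $\sum_a\phi(m_a\sigma_a)-\sum_j\phi(h_j)$. We discard the marked terms of the first sum, which are nonnegative. In all the others $\sigma_a=\sigma$. Finally, $\sum_jh_j=d-r$ implies $\sum_j\bigl(\phi(\sigma h_j)-\phi(h_j)\bigr)=(d-r)\phi(\sigma)$, and \eqref{comp} follows.
\end{proof}

In \eqref{comp}, the competitor gains on the directions $v_j$ that it adds. It loses on the directions $u_i$ that it gives up, and by changing the isotropic level. We balance these terms with two scalar inequalities, proved in Appendix \ref{app:scalar}.

\begin{lem}\label{lem:scalar}
Let $t\in\RR$.
\begin{enumerate}
\item[(i)] If $\lambda\ge2$ and $\lambda y\le z<0$, then
$\sqrt{\Phi(t+z)}\le\lambda\sqrt{\Phi(t+y)}+(\lambda-1)\sqrt{\Phi(t)}$.
\item[(ii)] Let $y,z>0$ with $e^{2y}\le\kappa$, and put $b=2+3\log(\kappa e^{-2y})$. If $e^z-1\le b(e^{2y}-1)$, then
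$\Phi(t+z)\le C_0\sqrt\kappa\,\bigl(\Phi(t+y)+\Phi(t)\bigr)$, where $C_0\ge1$ is universal.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:main}]
We show that the right-hand side of \eqref{comp} is nonnegative for every $\sigma=e^t$. The matrix $M$ has at least $p\ge k$ eigenvalues below $1$ and at least $q\ge\ell$ above $1$. Hence its $k$ smallest eigenvalues are below $1$, and its $\ell$ largest are above $1$. Split $\mathcal I$ into its wide part $\mathcal I_+$ and its narrow part $\mathcal I_-$. Split $\mathcal J$ into $\mathcal J_+$, where $h_j<1$, and $\mathcal J_-$, where $h_j>1$. Then
\begin{equation}\label{count}
|\mathcal I_+|=p-k+|\mathcal J_+|,\quad |\mathcal J_+|\le k,\qquad
|\mathcal I_-|=q-\ell+|\mathcal J_-|,\quad |\mathcal J_-|\le\ell .
\end{equation}
Put $n=d-p-2q$, so that $d-r=n+q$. It suffices to prove
\begin{align}
\sum_{j\in\mathcal J_+}\phi(\sigma h_j)&\le\sum_{i\in\mathcal I_+}\phi(\sigma/c_i)+n\,\phi(\sigma),\label{plus}\\
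\sum_{j\in\mathcal J_-}\phi(\sigma h_j)&\le\sum_{i\in\mathcal I_-}\phi(\sigma/c_i)+q\,\phi(\sigma).\label{minus}
\end{align}
Each inequality is trivial when the sum on its left is empty.

\emph{Wide directions.} Let $j\in\mathcal J_+$ and $p'=|\mathcal I_+|\ge p-k+1$. Set
\[
\delta=h_j^{-1}-1>0,\qquad z=\log h_j,\qquad y=-\frac1{p'}\sum_{i\in\mathcal I_+}\log c_i .
\]
Lemma \ref{lem:rot} gives $c_i^2\ge1+\delta/a_{ij}$ for $i\in\mathcal I_+$. The map $a\mapsto\log(1+\delta/a)$ is convex and decreasing, and by Lemma \ref{lem:ent} the $a_{ij}$ have average at most $\Lambda$ over $\mathcal I_+$. Therefore
\[
-2y\ge\log(1+\delta/\Lambda)\ge\Lambda^{-1}\log(1+\delta)=-z/\Lambda .
\]
Lemma \ref{lem:scalar}(i) with $\lambda=2\Lambda$, followed by the Cauchy--Schwarz inequality, gives
\[
\phi(\sigma h_j)\le\Bigl(\frac{4\Lambda^2}{p'}+\frac{(2\Lambda-1)^2}{n}\Bigr)\bigl(p'\Phi(t+y)+n\Phi(t)\bigr).
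\]
By convexity of $\Phi$, the last factor is at most the right-hand side of \eqref{plus}. We sum over $j\in\mathcal J_+$. By \eqref{count} we have $|\mathcal J_+|\le k$ and $|\mathcal J_+|/p'\le k/p$, so \eqref{cond} yields \eqref{plus}.

\emph{Narrow directions.} Let $j\in\mathcal J_-$ and $i\in\mathcal I_-$. By Lemmas \ref{lem:rot} and \ref{lem:ent}, Lemma \ref{lem:scalar}(ii) applies to $y=-\log c_i$ and $z=\log h_j$:
\[
\phi(\sigma h_j)\le C_0\sqrt\kappa\,\bigl(\phi(\sigma/c_i)+\phi(\sigma)\bigr).
\]
We average over $i$ and sum over $j$. Since $|\mathcal J_-|/|\mathcal I_-|\le\ell/q\le1/(C_0\sqrt\kappa)$ and $|\mathcal I_-|\le q$, we obtain \eqref{minus}.
\end{proof}

\section{Sharpness}\label{sec:sharp}

\subsection{Lower bounds in the PPCA form}

\begin{prop}\label{prop:lower}
In each of the following cases there is a potential satisfying \eqref{hyp} for which $f$ has a local minimizer on $\RR^d\times\M_{p,q}$ with $f>f^\star_{k,\ell}$. Here $C$ is a universal constant.
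\begin{enumerate}
\item[(a)] $q=\ell=0$, $1\le k\le p$, $d>p+k$ and $\frac4p+\frac1{d-p}>\frac1k$. The condition number depends only on the ratios $p/k$ and $d/k$.
\item[(b)] $q=\ell=0$, $2\le2k\le p$ and $d>p+k$. The condition number satisfies $\log\kappa\le Cp^{3/2}k^{-1/2}$.
\item[(c)] $p=k=0$, $1\le\ell\le q$ and $d\ge Cq^2/\ell$. The condition number satisfies $\kappa\le C(q/\ell)^2$.
\end{enumerate}
\end{prop}

The inequality in (a) is exactly the negation of \eqref{cond} with $\Lambda=1$, and it holds whenever $p\le4k$. If $k,p,d$ grow in fixed proportions, the condition number in (a) stays fixed, and $\Lambda\to1$ when $p>k$. So the factor $4$ cannot be lowered uniformly in $\kappa$. Case (b) shows that the term $k^{1/3}\log^{2/3}\kappa$ in \eqref{simple} is needed, and case (c) does the same for $\sqrt\kappa$ in \eqref{cond}.

The examples are built from even scalar functions $W$ of class $C^2$ with bounded second derivative. Differentiating the Gaussian density gives
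\begin{equation}\label{ridge}
\frac{d}{d\tau}\EE W(\sqrt\tau\xi)=\frac12\EE W''(\sqrt\tau\xi),\qquad
\frac{d^2}{d\tau^2}\EE W(\sqrt\tau\xi)=\frac1{4\tau}\EE\bigl[W''(\sqrt\tau\xi)(\xi^2-1)\bigr].
\end{equation}
All our potentials are even and convex, so $\mu=0$ is optimal for every $P$, and we omit $\mu$. For (a) and (b) we split the coordinates into three blocks of sizes $p$, $k$ and $n=d-p-k$. We write $E_1,E_2,E_3$ for the corresponding projectors, and $D_{11},D_{21},\dots$ for the blocks of a symmetric matrix $D$.

\begin{lem}\label{lem:pert}
Let $V_0(x)=\frac12x^TH_0x+w\sum_aW(\nu_a^Tx)$, with finitely many unit vectors $\nu_a$. Assume that $V_0$ satisfies \eqref{hyp} with condition number $\kappa_0$, and that $\EE\nabla^2V_0(\xi)=I$. Put
\[
\gamma=\tfrac12\EE\bigl[W''(\xi)(\xi^2-1)\bigr],\qquad \Q(D)=\norm D^2+\gamma w\sum_a(\nu_a^TD\nu_a)^2 .
\]
Suppose there are $g,t>0$ and $s_*\in\RR$ such that the quadratic form $\Q(D)-2g\norm{D_{21}}^2$ is positive definite and
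\begin{equation}\label{gain}
\Q(s_*I+tE_2-E_1)-2gkt<0 .
\end{equation}
Then some potential with condition number at most $2\kappa_0$ has a local minimizer on $\M_{p,0}$ with $f>f^\star_{k,0}$.
\end{lem}

\begin{proof}
Take $V=V_0+\frac\epsilon2x^TBx$ with $\epsilon>0$ small. By \eqref{ridge}, uniformly for bounded $X$,
\[
4\epsilon^{-2}\bigl(f(I+\epsilon X)-f(I)\bigr)=\Q(X)+2\langle B,X\rangle+O(\epsilon).
\]
We choose $B$ so that the limit equals, up to a constant,
\[
F(X)=\Q(X-E_1)+2\langle N,X\rangle,\qquad N=-gE_2+\tfrac{gk}{n}E_3 .
\]
Then $F(E_1)=0$, and \eqref{gain} says that $F(s_*I+tE_2)<0$.

Let $X=sI+Z$ be close to $E_1$, with $s\in\RR$ and $Z\succeq0$ of rank $p$, and put $D=X-E_1$. Since $\tr N=0$ and $Z_{22}=D_{21}Z_{11}^{-1}D_{21}^T$,
\[
\langle N,X\rangle=\langle N,Z\rangle\ge-g\tr Z_{22}=-g(1+o(1))\norm{D_{21}}^2 .
\]
So $E_1$ is the only minimizer of $F$ on a compact neighbourhood $K$ of $E_1$ among such matrices. As $\epsilon\to0$, the minimizers $X_\epsilon$ of $f(I+\epsilon X)$ over $K$ converge to $E_1$. For small $\epsilon$, the matrix $I+\epsilon X_\epsilon$ is thus a local minimizer on $\M_{p,0}$. Its value exceeds that of $I+\epsilon(s_*I+tE_2)\in\M_{k,0}$.
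\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
(a) Let $0<\eta<1$ and $V_0(x)=\sum_{i=1}^dW(x_i)$. We take for $W''$ a small positive constant plus a narrow bump at the origin, so that $\EE W''(\xi)=1$ and $\EE[W''(\xi)\xi^2]\le\eta$. Then $\kappa_0$ depends only on $\eta$, and
\[
\Q(D)=\sum_{i\ne j}D_{ij}^2+(1+\gamma)\sum_iD_{ii}^2,\qquad \tfrac12\le1+\gamma\le\tfrac{1+\eta}2 .
\]
With $g=1-\eta$, the form $\Q(D)-2g\norm{D_{21}}^2$ is positive definite. Take $s_*=(p-2k)/(d-k)<1$ and $t=2-s_*$. As $\eta\to0$, the left-hand side of \eqref{gain} tends to
\[
\tfrac12\bigl(p(1-s_*)^2+4k+ns_*^2\bigr)-2k(2-s_*)=\frac12\Bigl(p-4k-\frac{(p-2k)^2}{d-k}\Bigr).
\]
This is negative exactly when $p(d-p)<4k(d-p)+kp$, which is our assumption. After division by $k$, \eqref{gain} involves only $W$, $\eta$, $p/k$ and $d/k$. Hence $\eta$ can be chosen in terms of these two ratios.

(b) Put $g=\sqrt{2p/k}\ge2$ and $w=(1+g)/(4p)$. The vectors $\nu_a$ are the $2pk$ vectors
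\[
\frac{\sqrt g\,e_i\pm e_j}{\sqrt{1+g}},\qquad i\text{ in the first block},\ j\text{ in the second}.
\]
They satisfy $A:=w\sum_a\nu_a\nu_a^T=\frac{gk}{2p}E_1+\frac12E_2\preceq\frac12I$. We take $H_0=I-A$ and place a steep wall at distance $L=\sqrt{1+6pg}$:
\[
W''=\chi/\EE\chi(\xi),\qquad \chi(y)=\min\bigl(1,(|y|-L)_+\bigr).
\]
Then $\EE\nabla^2V_0(\xi)=I$ and $\gamma\ge(L^2-1)/2=3pg$. Also $\frac12I\preceq\nabla^2V_0\preceq(1+\sup W'')I$, with $\sup W''\le1/\mathbb P(|\xi|>L+1)$. Hence $\log(2\kappa_0)=O(L^2)=O(p^{3/2}k^{-1/2})$.

For given $i,j$, the two values of $\nu_a^TD\nu_a$ are $(gD_{ii}+D_{jj}\pm2\sqrt gD_{ij})/(1+g)$. Their squares add up to at least $8gD_{ij}^2/(1+g)^2$. Therefore
\[
\Q(D)\ge\norm D^2+\frac{2g\gamma}{p(1+g)}\norm{D_{21}}^2\ge\norm D^2+3g\norm{D_{21}}^2 .
\]
Take $s_*=0$ and $t=g$. Since $\nu_a^T(gE_2-E_1)\nu_a=0$ for all $a$, the left-hand side of \eqref{gain} is $p+g^2k-2g^2k=-p$. Lemma \ref{lem:pert} applies.

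(c) We now use blocks of sizes $q$, $\ell$ and $n=d-q-\ell$. Put $c=\ell/(25q)$, $h=1/(2c^2)$ and $h'=1-\ell(h-1)/n$. For $C$ large enough we have $n\ge\ell/c^2$, so $\frac12\le h'\le1$. Let
\[
V(x)=\sum_{i\le q}W(x_i)+\frac h2|E_2x|^2+\frac{h'}2|E_3x|^2,\qquad W(y)=\frac{y^2}2+a\sqrt{1+y^2/c^2},
\]
where $a=(1-c^2)/\EE(1+\xi^2)^{-3/2}$. Jensen's inequality gives $a\le2^{3/2}$, so $\kappa\le7/c^2$. Moreover $\EE W''(c\xi)=c^{-2}$. At $P_0=c^2E_1+E_2+E_3$, the matrix $G=(h-1)E_2+(h'-1)E_3$ is thus normal to $\M_{0,q}$.

Let $P=sI+Z\in\M_{0,q}$ be close to $P_0$, and put $D=P-P_0$. Since $Z\preceq0$, the linear term of the Taylor expansion of $f$ satisfies
\[
\tfrac12\langle G,D\rangle=\tfrac12\langle G,Z\rangle\ge\frac{h-1}2\tr Z_{22}=-\frac{h-1+o(1)}{2(1-c^2)}\norm{D_{21}}^2\ge-\frac{1+o(1)}{4c^2}\norm{D_{21}}^2 .
\]
By \eqref{ridge}, the quadratic term is at least
\[
\frac14\sum_{i\ne j}\frac{D_{ij}^2}{(P_0)_{ii}(P_0)_{jj}}+\frac18\sum_i\frac{D_{ii}^2}{(P_0)_{ii}^2},
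\]
in which $\norm{D_{21}}^2$ has coefficient $1/(2c^2)$. So $P_0$ is a strict local minimizer. Finally let $P_*=E_1+h^{-1}E_2+E_3\in\M_{0,\ell}$. Using $W\ge0$, $\EE W(\xi)\le3/c$ and $\phi(h)\ge h/2$, we find
\[
f(P_*)-f(P_0)\le q\,\EE W(\xi)-\frac\ell2\phi(h)\le\frac{3q}c-\frac{\ell}{8c^2}<0.\qedhere
\]
\end{proof}

\subsection{The FA form}

The FA form of rank $p$ consists of the matrices $\psi+Z$, with $\psi$ diagonal positive and $Z\succeq0$ of rank at most $p$. It contains $\M_{p,0}$. Yet it has local minimizers that are far worse than the PPCA optimum of rank one.

\begin{prop}\label{prop:FA}
Let $p\ge1$, $d=3p+2$ and $\epsilon>0$. There is a Gaussian target with $\kappa\le3$ and $f^\star_{1,0}\le\epsilon$ for which $f$ has a local minimizer of value $\frac12\log\frac98$ in the FA form of rank $p$.
\end{prop}

\begin{proof}
For small $\eta>0$, let
\[
\Sigma_1=\diag(\tfrac14,1,1)+ww^T,\quad w=(\tfrac{\sqrt3}2,\eta,\eta)^T,\qquad
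\Sigma_2=\tfrac12\begin{pmatrix}3&1\\1&3\end{pmatrix}.
\]
The target is $\mathcal N(0,\Sigma)$ with $\Sigma=\diag(\Sigma_1,\dots,\Sigma_1,\Sigma_2)$. As $\eta\to0$, $\Sigma$ tends to an element of $\M_{1,0}$ with eigenvalues $2,1,\dots,1$. This gives the bounds on $\kappa$ and $f^\star_{1,0}$.

The best diagonal approximation of $\mathcal N(0,\Sigma_2)$ has covariance $\frac43I_2$ and divergence $\frac12\log\frac98$. So $P_0=\diag(\Sigma_1,\dots,\Sigma_1,\frac43I_2)$ has the stated value. Its decomposition $P_0=\psi_0+Z_0$ is unique. Indeed each $3\times3$ block of $Z_0$ has nonzero off-diagonal entries, so each has rank exactly one and the last block is zero. The off-diagonal entries of such a block determine its diagonal.

By compactness, if $P=\psi+Z$ is close to $P_0$, then $\psi$ is close to $\psi_0$. Let $m_1\le\dots\le m_d$ be the eigenvalues of $\psi^{1/2}\Sigma^{-1}\psi^{1/2}$. The $d-p$ smallest eigenvalues of $\psi^{-1/2}P\psi^{-1/2}$ equal $1$, so the trace inequality gives $2f(P)\ge\sum_{a>p}\phi(m_a)$. Each $3\times3$ block has an eigenvalue $m_a$ close to $1/4$, while those of the last block are close to $2/3$ and $4/3$. The sum therefore contains both terms of the last block. They equal twice the divergence of a diagonal Gaussian from $\mathcal N(0,\Sigma_2)$, which is at least $\log\frac98$. Hence $f(P)\ge f(P_0)$.
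\end{proof}

\section{Application to gradient flows}\label{sec:flow}

We use two classical facts about the gradient flow of a real analytic function on an analytic Riemannian manifold.
\begin{itemize}
\item[(F1)] A trajectory that is defined for all $t\ge0$ and has an accumulation point in the manifold converges to that point, which is critical \cite{Loja,Absil}.
\item[(F2)] The initial values whose trajectory converges to a critical point with a negative Hessian eigenvalue form a null set. This follows from the center-stable manifold theorem, see \cite{Lee}.
\end{itemize}

\subsection{Gradient flow on a factor}

We first consider the parameterization by an unconstrained factor $\Gamma\in\RR^{d\times p}$, as in \cite{Miller,Ong} but with an isotropic diagonal:
\[
\tilde f(\mu,\tau,\Gamma)=f(\mu,e^\tau I+\Gamma\Gamma^T).
\]

\begin{prop}\label{prop:factor}
Let $V$ satisfy \eqref{hyp}, let $1\le k\le p<d$, and assume \eqref{cond} with $q=\ell=0$. For almost every initial value, the Euclidean gradient flow of $\tilde f$ converges to a point where $\tilde f\le f^\star_{k,0}$.
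\end{prop}

\begin{proof}
As $e^\tau$ is the smallest eigenvalue of $P$, the sublevel sets of $\tilde f$ are compact. By (F1) and (F2), almost every trajectory converges to a critical point with positive semi-definite Hessian. If $\Gamma$ has rank $p$ there, the parameterization is a submersion onto $\RR^d\times\M_{p,0}$. The limit is then a second-order point, and Proposition \ref{prop:main} applies.

Otherwise, take a unit vector $w\in\ker\Gamma$. For any $v$, replacing $\Gamma$ by $\Gamma+\theta vw^T$ adds $\theta^2vv^T$ to $P$, so $G\succeq0$. Stationarity in $\tau$ gives $\tr G=0$, hence $G=0$. Inequality \eqref{convex} then holds with $M=P^{-1/2}$, for every $P_*\succ0$. Its right-hand side is the sum of $\phi$ over the eigenvalues of $P^{-1/2}P_*^{1/2}$, so it is nonnegative. In this case the limit is optimal among all Gaussians.
\end{proof}

\subsection{The projected Wasserstein flow}

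The map $D\mapsto DP+PD$ is self-adjoint and positive definite. It acts as multiplication by $2s$ on the normal space, so it also preserves the tangent space. With $G_T=\mathcal P_P(G)$, the flow \eqref{flow} therefore satisfies
\begin{equation}\label{descent}
\dot P=-(G_TP+PG_T),\qquad \frac{df}{dt}=-|\EE\nabla V(x)|^2-\tr(G_TPG_T).
\end{equation}
It is the gradient flow of $f$ for an analytic metric on $\RR^d\times\M_{p,q}$. The difficulty is that this manifold is not closed: a nonzero eigenvalue of $Z$ may tend to zero, in finite or infinite time. The same obstacle for pure low-rank flows is studied in \cite{Hou}. The next lemma, proved in Appendix \ref{app:exist}, deals with finite times.

\begin{lem}\label{lem:exist}
Let $V$ satisfy \eqref{hyp}. For almost every initial value in $\RR^d\times\M_{p,q}$, the solution of \eqref{flow} exists in this manifold for all $t\ge0$.
\end{lem}

For infinite times we perturb the potential. In Bayesian terms, the following result concerns almost every Gaussian prior.

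\begin{prop}\label{prop:flow}
Let $V_0$ satisfy \eqref{hyp} and let $p+q<d$. For almost every pair $(b,B)$, with $b\in\RR^d$ and $B\succ-\alpha I$ symmetric, the potential
\[
V(x)=V_0(x)+b^Tx+\tfrac12x^TBx
\]
has the following property. For almost every initial value in $\RR^d\times\M_{p,q}$, the flow \eqref{flow} exists for all $t\ge0$ and converges to a second-order point. In particular, if the assumptions of Proposition \ref{prop:main} hold with the condition number of $V$, then
\[
\lim_{t\to\infty}f(\mu_t,P_t)\le f^\star_{k,\ell}.
\]
\end{prop}

\begin{proof}
Let $\mathcal E$ be the set of tuples $(\mu,s,\Pi,Z,N)$, where $\Pi$ is an orthogonal projector of rank $d-r$ and $Z,N$ are symmetric, with
\[
Z\Pi=0,\qquad P:=sI+Z\succ0,\qquad N=\Pi N\Pi,\qquad \tr N=0 .
\]
It is an open subset of a vector bundle over the Grassmannian, and its dimension is
\[
d+1+r(d-r)+\frac{r(r+1)}2+\frac{(d-r)(d-r+1)}2-1=d+\frac{d(d+1)}2 .
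\]
This is also the dimension of the space of pairs $(b,B)$. Consider the smooth map from $\mathcal E$ to that space given by
\begin{equation}\label{sard}
B=N+P^{-1}-\EE\nabla^2V_0(x),\qquad b=-\EE\nabla V_0(x)-B\mu .
\end{equation}
The tuples with $\operatorname{rank}Z<r$ form a null subset of $\mathcal E$, so their image is null. We fix $(b,B)$ outside this image.

Consider a trajectory defined for all $t\ge0$. It stays in a sublevel set of $f$, so by \eqref{descent} there are times $t_n\to\infty$ along which $\EE\nabla V(x)\to0$ and $G_T\to0$. Passing to a subsequence, $(\mu,s,\Pi,Z,G)$ converges. The limit belongs to $\mathcal E$ and satisfies \eqref{sard}, so its matrix $Z$ has rank $r$. The trajectory thus has an accumulation point in $\RR^d\times\M_{p,q}$, and it converges by (F1). Lemma \ref{lem:exist} and (F2) complete the proof.
\end{proof}

\section{Conclusion}

For strongly log-concave and log-smooth targets in large dimension, we have determined up to constants how much extra rank makes every local minimizer in the PPCA form as good as the global minimizer of a given rank. Three points stand out.
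\begin{enumerate}
\item With covariances $sI+\Gamma\Gamma^T$, a constant factor in the rank suffices once $k$ is of order $\log\kappa$. The factor is asymptotically $4$.
\item Directions of reduced variance are harder for local methods. In the worst case they require a factor of order $\sqrt\kappa$.
\item A free diagonal enlarges the family, but it creates poor local minimizers at every rank. A diagonal fixed up to a scalar keeps the guarantee.
\end{enumerate}
It remains open whether Proposition \ref{prop:flow} holds for every potential, and how fast stochastic discretizations of these flows reach the level $f^\star_{k,\ell}$.

\appendix

\section{Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

For $u\ge0$ let $\rho(u)=\sqrt{\Phi(-u)}$. This function increases, while $\rho(u)^2/u^2=\int_0^1(1-\tau)e^{-\tau u}d\tau$ decreases. Hence $\rho$ is subadditive, and $\rho(\lambda u)\le\lambda\rho(u)$ for $\lambda\ge1$. Comparing power series shows that
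\begin{equation}\label{rho}
\rho(u)^2\le\Phi(u)\le e^u\rho(u)^2,\qquad u\ge0 .
\end{equation}
Suppose that $z=\lambda'y$ with $0\le\lambda'\le\lambda$ and $\lambda\ge2$. Then $t+z=\lambda'(t+y)+(1-\lambda')t$ and $|1-\lambda'|\le\lambda-1$. It follows that
\begin{equation}\label{tri}
\rho(|t+z|)\le\lambda\rho(|t+y|)+(\lambda-1)\rho(|t|)\le\lambda\sqrt{\Phi(t+y)}+(\lambda-1)\sqrt{\Phi(t)} .
\end{equation}

(i) If $t+z\le0$, the claim is \eqref{tri}. Otherwise $0<t+z<t$, and $\Phi(t+z)\le\Phi(t)$.

(ii) Put $S=\Phi(t+y)+\Phi(t)$. If $t+z\le0$, then $\Phi(t+z)\le\Phi(t)\le S$, so assume $t+z>0$. As $b\ge2$, the hypothesis gives $e^z\le be^{2y}$, and also $z\le2by$ by Bernoulli's inequality.

Suppose first that $t+y\ge1$ or $y\ge2$. Then $e^{t+y}\le8S$. Indeed $e^u\le4\Phi(u)$ for $u\ge1$, and if $t+y<1$ and $y\ge2$, then $t<-1$ and $S\ge1/e$. With $\omega=\sqrt\kappa\,e^{-y}\ge1$, we obtain
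\[
\Phi(t+z)\le e^{t+z}\le8be^yS=8\sqrt\kappa\,\frac{2+6\log\omega}{\omega}\,S\le32\sqrt\kappa\,S .
\]
Suppose now that $t+y<1$ and $y<2$. Then $e^{t+z}\le e^3b$. By \eqref{rho} and \eqref{tri} with $\lambda=2b$,
\[
\Phi(t+z)\le e^3b\cdot8b^2S\le8e^3(2+3\log\kappa)^3S .
\]
Since $(2+3\log\kappa)^3/\sqrt\kappa$ is bounded on $[1,\infty)$, the claim follows. \qed

\section{Proof of Lemma \ref{lem:exist}}\label{app:exist}

We may assume $r\ge1$. The proof combines the vanishing of the mean curvature, due to Kozhasov \cite[Theorem 1.6]{Kozhasov}, with an avoidance argument in the spirit of \cite{Aizenman}.

\paragraph{Mean curvature.} We recall the computation. Let $N$ be normal at $P=sI+Z$, and let $P_\theta=s_\theta I+Z_\theta$ be a curve of $\M_{p,q}$ through $P$ with velocity $D$. Write $Z^+$ for the Moore--Penrose inverse. Since $\tr N=0$ and $NZ=0$,
\[
\langle N,P_\theta\rangle=\tr\bigl(N(Z_\theta-Z)Z_\theta^+(Z_\theta-Z)\bigr)=\theta^2\tr(NDZ^+D)+o(\theta^2).
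\]
Let $(u_i)$ be orthonormal eigenvectors spanning the range of $Z$, and $(v_j)$ an orthonormal basis of its kernel. The tangent space is the orthogonal sum of $\{D:\Pi D=0\}$, of $\RR\Pi$, and of the lines spanned by the unit matrices $(u_iv_j^T+v_ju_i^T)/\sqrt2$. The form $\tr(NDZ^+D)$ vanishes on the first two summands. Its values at the unit matrices add up to $\frac12\tr N\,\tr Z^+=0$. So the mean curvature vector is zero.

\paragraph{Volume.} Fix $a\in\RR$ and let $\Omega=\{f<a\}\cap(\RR^d\times\M_{p,q})$, which is forward invariant by \eqref{descent}. The vector field \eqref{flow} is the tangential part of a field $\mathcal F$ that is smooth on $\RR^d\times\{P\succ0\}$. Its divergence is the trace of the derivative of $\mathcal F$ over the tangent space, plus the inner product of $\mathcal F$ with the mean curvature vector. The second term is zero and $\{f\le a\}$ is compact. So the speed and the divergence are bounded on $\Omega$ by some constant $K$. Wherever it is defined, the flow at time $t$ is injective, with Jacobian at least $e^{-Kt}$.

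Write $Z=URU^T$ with $U^TU=I_r$, and let $\gap(P)$ be the smallest singular value of $R$. It is a minimum of differences of ordered eigenvalues of $P$, hence a Lipschitz function of $P$. With $U^T\delta U=0$, a tangent vector is
\[
\delta s\,I+U\,\delta R\,U^T+\delta U\,RU^T+UR\,\delta U^T .
\]
The volume element is therefore a constant multiple of $|\det R|^{d-r}\,ds\,dR\,dU$, where $dU$ is the measure on the Grassmannian. As $d>r$, the function $1/\gap$ is integrable on $\Omega$.

\paragraph{Lifetime.} Let $T_*$ be the lifetime of a trajectory. For every finite $T$, a change of variables gives
\[
\int_\Omega\int_0^{\min(T_*,T)}\frac{dt}{\gap(P_t)}\,d\mathrm{vol}(\mu_0,P_0)\le Te^{KT}\int_\Omega\frac{d\mathrm{vol}}{\gap}<\infty .
\]
So the inner integral is finite for almost every initial value. If $T_*\le T$, the trajectory has bounded speed and converges, as $t\to T_*$, to a point of $\{f\le a\}$ outside the manifold. The gap vanishes there. Hence $\gap(P_t)=O(T_*-t)$, and the inner integral diverges. The initial values with $T_*\le T$ thus form a null set. Letting $T$ and $a$ range over the integers proves the lemma. \qed

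\end{document}
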